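# Expander Decomposition with Overhead $O(\log n\log\log n)$ in Time $m(\log n/\phi)^{O(1)}$

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a randomized algorithm that takes a graph with $n$ vertices, $m$ edges and polynomially bounded integer weights, and removes an $O(\phi\log n\log\log n)$ fraction of the edge weight so that every remaining piece is a $\phi$-flow-expander. It runs in time $m(\log n/\phi)^{O(1)}$, which is nearly linear when $1/\phi$ is polylogarithmic. A factor $\Omega(\log n)$ in the removed weight is unavoidable. The algorithm applies one partitioning routine to every piece for $O(\log^2 n)$ rounds. This routine simulates a nonlinear diffusion and charges each cut to the entropy of the partition it creates.

**Keywords:** Graph Partitioning, Expander Decomposition, Multicommodity Flow

## 1. INTRODUCTION

We show how to cut a graph into expanders with a loss that is within a factor $O(\log\log n)$ of the best possible worst-case bound. When a constant fraction of the edges may be removed, the algorithm takes nearly-linear time and the pieces have conductance $\Omega(1/(\log n\log\log n))$.

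Let $G=(V,E,w)$ be an undirected weighted graph. Let $d(v)$ be the weighted degree of $v$, let $\mathrm{Vol}(S)=\sum_{v\in S}d(v)$, and let $w(S,S')$ be the weight of the edges between $S$ and $S'$. For a partition $\mathcal P$, let $\mathrm{cut}(\mathcal P)$ be the weight of the edges joining different parts.

A set $U$ is a *$\phi$-flow-expander* for positive vertex masses $\nu$ if one can simultaneously route $\nu(u)\nu(v)/\nu(U)$ units between every two vertices $u,v\in U$, inside the induced graph $G[U]$, with load at most $w_e/\phi$ on each edge $e$. The usual choice is $\nu=d$. Flow expansion implies cut expansion:

$$w(S,U-S)\ \ge\ \frac{\phi}{2}\min\bigl(\nu(S),\nu(U-S)\b)\qquad\text{for all }S\subseteq U. \tag{1}$$

An algorithm has *overhead* $\gamma$ if it partitions every graph into such pieces while cutting at most a $\gamma\phi$ fraction of the weight.

**THEOREM 1.1 (MAIN).** *Let $G$ have $n\ge3$ vertices, $m$ edges, no isolated vertices, and integer weights between $1$ and $n^{O(1)}$. Let $0<\phi<1$. The algorithm* `Decompose` *uses $m(\log n/\phi)^{O(1)}$ arithmetic operations, and with high probability returns a partition $\mathcal C$ of $V$ such that*

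*i. $\mathrm{cut}(\mathcal C)\le O(\phi\log n\log\log n)\,\mathrm{Vol}(V)$, and*

*ii. every $U\in\mathcal C$ is a $\phi$-flow-expander for the masses $d(v)$, and also for the masses $d(v)+\beta\,w(v,V-U)$, where $\beta=\Theta\bigl(1/(\phi\log n\log\log n)\bigr)$.*

The second choice of masses gives a boundary-linked decomposition of the kind introduced in [12]. The problem is trivial for $\phi<1/\mathrm{Vol}(V)$, so the running time is polynomial in $n$ for every $\phi$.

We do not know whether the factor $\log\log n$, or the polynomial dependence of the time on $1/\phi$, can be removed. The exponents in the running time are large, and we have not tried to reduce them.

### 1.1 Expander Decompositions

Cutting recursively along sparse cuts shows that overhead $O(\log n)$ is attainable for cut expansion [15], but this requires solving sparsest cut exactly. The hypercube of dimension $D$ shows that $\log n$ is the right order (see also [2]). Each of its subsets with at least two vertices is split by some coordinate, and the edges of that cut form a matching. So for $\phi=3/D$ only single vertices satisfy (1), and every edge must be cut.

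Spielman and Teng [23] made fast decomposition the basis of their sparsifiers and linear-system solver. Their `MultiwayPartition` runs in time $m(\log n/\phi)^{O(1)}$. Its loss is a fractional power of $\phi$ times a polylogarithm, and its pieces are only guaranteed to lie inside expanders. Saranurak and Wang [21] obtained pieces that are themselves expanders, with polylogarithmic overhead. The following table summarizes the bounds known to us.

| Source | Expansion | Overhead | Time |
|---|---|---|---|
| Recursion on Leighton–Rao [18] | flow | $O(\log^2 n)$ | polynomial |
| Recursion on Arora–Rao–Vazirani [4] | cut | $O(\log^{3/2}n)$ | polynomial |
| Saranurak–Wang [21] | cut | $O(\log^3 n)$ | $\tilde O(m/\phi)$ |
| Li–Nanongkai–Panigrahi–Saranurak [19] | cut | $\log^{O(1)} n$ | $\tilde O(m)$ |
| Agassy–Dorfman–Kaplan [1] | cut | $O(\log^2 n)$ | $\tilde O(m/\phi)$ |
| Bansal–Jambulapati–Saranurak [6] | flow | $\log n\cdot e^{O(\sqrt{\log\log n})}$ | polynomial |
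| Theorem 1.1 | flow | $O(\log n\log\log n)$ | $m(\log n/\phi)^{O(1)}$ |

Balanced-cut oracles that give overhead of order $\log^{3/2}n$ are developed in [7]. The closest earlier result is [6], which first reached overhead $\log^{1+o(1)}n$ in polynomial time. Theorem 1.1 lowers that overhead for all $\phi$, and takes nearly-linear time when $\phi\ge1/\log^{O(1)}n$. This is the range used for sparsification in [23].

### 1.2 Flows and Cuts

The usual analysis multiplies two losses: the approximation ratio of the cut routine, and a factor $\log n$ for the recursion. We instead charge a partition for its *entropy*, which is the information that it reveals about a random vertex. These entropies add up to at most $\ln n$ over the whole recursion. So it suffices to solve the following problem: either find a partition that cuts an $O(\theta)$ fraction of the weight per unit of entropy, or certify flow expansion $\Omega(\theta/\log\log n)$.

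Our solution also gives a counterpart of the Leighton–Rao theorem [18]. If small sets expand logarithmically better than large ones, then the gap between flows and cuts drops from $\log n$ to $\log\log n$.

**THEOREM 1.2 (FLOWS FROM LOGARITHMIC ISOPERIMETRY).** *Let $G$ be as in Theorem 1.1 and let $\gamma>0$. Suppose that every nonempty $S$ with $\mathrm{Vol}(S)\le\mathrm{Vol}(V)/2$ satisfies*

$$w(S,V-S)\ \ge\ \gamma\,\mathrm{Vol}(S)\ln\frac{\mathrm{Vol}(V)}{\mathrm{Vol}(S)}.$$

*Then $V$ is an $\Omega(\gamma/\log\log n)$-flow-expander for the masses $d$.*

### 1.3 Diffusion and Rounding

Each vertex starts with its own commodity, and neighbors repeatedly exchange their mixtures. The rate of exchange on an edge is inversely proportional to the $\ell_1$ distance between the two mixtures, so no edge is overloaded. The same distance then controls two quantities. It bounds from below the rate at which the mixtures lose information, and it bounds from above the probability that rounding the mixtures cuts the edge. Thus, either some step gives a cheap partition, or the information decays exponentially. As it starts at no more than $\ln n$, it needs to be halved only $O(\log\log n)$ times.

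The ingredients have the following precedents.

- Local balancing of commodities is due to Awerbuch and Leighton [5].
- Khandekar, Khot, Orecchia and Vishnoi [16] used entropy as a potential in the cut-matching game.
- Paying $\log\log n$ to make a recursion telescope goes back to Seymour [22] and Even, Naor, Rao and Schieber [11].
- Our rounding is correlated sampling [17], in the form of exponential clocks [8].
- We simulate the process with standard linear sketches [3, 9, 13].
- The final trimming follows [21], using the fair cuts of [19].

## 2. NOTATION

Throughout, $n$ is the number of vertices of the input graph, even when we work in a subgraph. "With high probability" means with probability $1-n^{-c}$, for any constant $c$ fixed in advance. We charge unit cost for arithmetic on reals, for logarithms, and for drawing a uniform, exponential or Cauchy variable.

In Sections 3–6 we fix a set $U\subseteq V$ and masses $\mu$ satisfying

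$$\max\bigl(1,\ w(v,U)\bigr)\le\mu(v)\le n^{O(1)}\qquad\text{for all } v\in U. \tag{2}$$

Let $E(U)$ be the edge set of $G[U]$, and let $m_U=|U|+|E(U)|$. By (2), the total weight of $E(U)$ is at most $\mu(U)/2$. Let $\pi=\mu/\mu(U)$. The entropy of a partition $\mathcal P$ of $U$ is

$$H(\mathcal P)=\sum_{P\in\mathcal P}\pi(P)\ln\frac1{\pi(P)}\ \le\ \ln n .$$

We also fix a parameter $\theta$ with $n^{-O(1)}\le\theta\le1$, and define

$$\delta=10^{-5},\quad \Lambda=\ln\frac{\ln n}{\delta},\quad \eta=\theta\delta,\quad \tau=\frac\eta2,\quad N=\left\lceil\frac{8\Lambda}{\tau\theta}\right\rceil,\quad T=N\tau. \tag{3}$$

Note that $1/\theta\le T\le9\Lambda/\theta$.

We write $D(p\|q)$ for relative entropy. We use its convexity, Pinsker's inequality $D(p\|q)\ge\frac12\|p-q\|_1^2$, and Fano's inequality [10]. We also use the following three results.

**PROPOSITION 2.1 (DUALITY, [14, 20]).** *Demands $b_{uv}\ge0$ between pairs of vertices of $A$ can be routed in $G[A]$ with load at most $Cw_e$ on each edge if and only if every real-valued pseudometric $\rho$ on $A$ satisfies*
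$$\sum_{\{u,v\}}b_{uv}\,\rho(u,v)\le C\sum_{uv\in E(A)}w_{uv}\,\rho(u,v).$$

**PROPOSITION 2.2 (SKETCHING, [13]).** *Fix $x\in\mathbb R^U$. Let $g_1,\dots,g_k$ have independent standard Cauchy entries, where $k$ is a sufficiently large multiple of $\log n$. With high probability, $\sqrt2\cdot\mathrm{median}_i|\langle x,g_i\rangle|$ lies between $\|x\|_1$ and $2\|x\|_1$.*

We call this number a *sketch* of $\|x\|_1$, and call it *accurate* if it lies in that interval.

In an undirected network, an $s$–$t$ cut is *2-fair* if some feasible $s$–$t$ flow sends at least half the capacity of every cut edge across that edge, from the side of $s$ to the side of $t$.

**THEOREM 2.3 (FAIR CUTS, [19]).** *In a network with $M$ edges whose capacities have polynomially bounded ratios, a 2-fair cut can be found with high probability in time $M\log^{O(1)}M$.*

## 3. DIFFUSION

A *state* $p$ assigns to each $v\in U$ a probability distribution $p_v$ on $U$, in such a way that $\sum_v\pi(v)p_v=\pi$. One should think of $v$ as holding $\mu(v)p_v(z)$ units of commodity $z$. The *information* and the *variation* of a state are

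$$I(p)=\sum_{v\in U}\pi(v)D(p_v\|\pi),\qquad \Gamma(p)=\frac1{\mu(U)}\sum_{uv\in E(U)}w_{uv}\|p_u-p_v\|_1 .$$

In the initial state $p^0$, the distribution $p^0_v$ is the point mass at $v$. So $I(p^0)\le\ln n$. We set $p^{t+1}=\texttt{Step}(p^t)$.

> $p'=\texttt{Step}(p)$
>
> (1) Draw fresh Cauchy vectors. For each $uv\in E(U)$, let $\ell_{uv}$ be $\eta$ plus the sketch of $\|p_u-p_v\|_1$.
>
> (2) For each $v\in U$, define
> $$p'_v=p_v+\frac{\tau}{\mu(v)}\sum_{u:\,uv\in E(U)}\frac{w_{uv}}{\ell_{uv}}\,(p_u-p_v).$$

The algorithm stores only the lengths $\ell_{uv}$. Proposition 3.3 explains how it accesses the states.

**LEMMA 3.1 (LOSS OF INFORMATION).** *The output $p'$ is a state, and $I(p')\le I(p)$. If the sketches are accurate, then*

$$I(p')\le I(p)-\frac\tau4\left(\Gamma(p)-\frac\eta4\right).$$

PROOF. For $e=uv$, let $x_e=\|p_u-p_v\|_1$ and $q_e=(p_u+p_v)/2$. Let $a_{vu}=2\tau w_e/(\mu(v)\ell_e)$. As $\ell_e\ge\eta=2\tau$, (2) gives $\sum_ua_{vu}\le1$. Thus

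$$p'_v=\Bigl(1-\sum_ua_{vu}\Bigr)p_v+\sum_ua_{vu}\,q_{uv}$$

is a convex combination of distributions. The two contributions of each edge to $\sum_v\mu(v)(p'_v-p_v)$ cancel, so $p'$ is a state. By convexity,

$$\mu(U)\bigl(I(p)-I(p')\bigr)\ \ge\sum_{e=uv}\frac{2\tau w_e}{\ell_e}\Bigl[D(p_u\|\pi)+D(p_v\|\pi)-2D(q_e\|\pi)\Bigr].$$

The bracket equals $D(p_u\|q_e)+D(p_v\|q_e)$, which is at least $x_e^2/4$ by Pinsker's inequality. In particular, $I(p')\le I(p)$. If the sketches are accurate, then

$$\frac{x_e^2}{\ell_e}\ \ge\ \frac{x_e^2}{2x_e+\eta}\ \ge\ \frac{x_e}2-\frac\eta4 .$$

So the sum is at least $(\tau/4)\sum_ew_e(x_e-\eta/2)$. The lemma follows from $\sum_ew_e\le\mu(U)/2$. □

**LEMMA 3.2 (ROUTING).** *Suppose that the sketches in the first $N$ steps are accurate. Then one can simultaneously send $\mu(v)p^N_v(z)$ units from $v$ to $z$, for all $v,z\in U$, along paths in $G[U]$, with load at most $Tw_e$ on each edge.*

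PROOF. Let $\ell^t$ be the lengths computed from $p^t$. For each $z$, define a flow by

$$f_z(u\to v)=\sum_{t<N}\frac{\tau w_{uv}}{\ell^t_{uv}}\bigl(p^t_u(z)-p^t_v(z)\bigr).$$

Its net inflow at each $v\ne z$ is $\mu(v)p_v^N(z)\ge0$. So, after discarding cycles, it decomposes into paths that carry these amounts from $z$. Reverse the paths, and use the empty path when $v=z$. Accuracy gives $\ell^t_{uv}\ge\|p^t_u-p^t_v\|_1$, and hence $\sum_z|f_z(e)|\le N\tau w_e=Tw_e$. □

**PROPOSITION 3.3 (ACCESS).** *Given the lengths of the first $t$ steps and a vector $g\in\mathbb R^U$, one can compute $\langle p^t_v,g\rangle$ for all $v$ in time $O((t+1)m_U)$.*

PROOF. These numbers equal $g(v)$ at time $0$, and they satisfy the linear recurrence in line (2) of `Step`. □

In particular, each call to `Step` takes time $O(Nm_U\log n)$.

## 4. ROUNDING

Let $\omega_z$, for $z\in U$, be independent exponential variables of mean $1$. The *label* of $v$ in state $p$ is

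$$z(v)=\arg\max_z\ p_v(z)/\omega_z .$$

We would like to group the vertices by label. `Round` recovers almost all of the labels from a few inner products. Identify $U$ with a set of strings of $\lceil\log_2n\rceil$ bits, and set

$$\xi=\frac{\theta\delta^2}{2000\ln n},\qquad Y=\frac{1+\ln(n/\xi)}{\xi},\qquad K=\left\lceil\frac{16Y^2}{\xi^7}\right\rceil .$$

> $\mathcal P=\texttt{Round}(p)$
>
> (1) Draw the $\omega_z$. Place each $z\in U$ in one of $K$ buckets, independently and uniformly.
>
> (2) For each vertex $v$ and bucket $b$, compute $S_{v,b}=\sum_{z\in b}p_v(z)/\omega_z$. For each bit position $j$, compute the part $S_{v,b,j}$ of this sum contributed by the $z$ whose $j$th bit is $1$.
>
> (3) For each $v$, choose $b$ maximizing $S_{v,b}$. Let $\hat z(v)$ be the string whose $j$th bit is $1$ exactly when $S_{v,b,j}>S_{v,b}/2$.
>
> (4) Return the partition of $U$ by the value of $\hat z$.

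By Proposition 3.3, $\texttt{Round}(p^t)$ takes time $O(NKm_U\log n)$ for $t\le N$. Define

$$\mathrm{score}(\mathcal P)=H(\mathcal P)-\frac{\mathrm{cut}(\mathcal P)}{4\theta\,\mu(U)} .$$

**LEMMA 4.1 (ROUND).** *If $I(p)\ge\delta$ and $\Gamma(p)\le\theta I(p)$, then with probability at least $\delta/(8\ln n)$ the output of* `Round` *has score at least $\delta/8$.*

We first analyze the true labels, and then show that `Round` usually finds them.

**LEMMA 4.2 (TRUE LABELS).** *Let $\mathcal P^*$ be the partition of $U$ by the value of $z(v)$. Then*

*i. $\Pr[z(u)\ne z(v)]\le\|p_u-p_v\|_1$ for all $u,v$, and*

*ii. $\mathbf E[H(\mathcal P^*)]\ge I(p)$.*

PROOF. The variable $\omega_z/p_v(z)$ is exponential with rate $p_v(z)$, and $z(v)$ is the index of the least of these. So $z(v)$ has distribution $p_v$.

For (i), let $x=\|p_u-p_v\|_1$. Let $a$ and $b$ be the entrywise minimum and maximum of $p_u$ and $p_v$. Their entries sum to $1-x/2$ and $1+x/2$. If $\omega_z/a(z)<\omega_y/b(y)$ for all $y\neq z$, then both labels equal $z$. This event has probability at least $a(z)/(1+x/2)$. Summing over $z$, the labels agree with probability at least $(1-x/2)/(1+x/2)\ge1-x$.

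For (ii), draw $\mathbf v$ from $\pi$, independently of $\omega$, and let $\mathbf z=z(\mathbf v)$. Write $\mathrm{MI}$ for mutual information. Given $\omega$, the label $\mathbf z$ is a function of $\mathbf v$ with entropy $H(\mathcal P^*)$. Hence

$$\mathbf E[H(\mathcal P^*)]=\mathrm{MI}(\mathbf v;\mathbf z\mid\omega)=\mathrm{MI}(\mathbf v;\mathbf z,\omega)\ge\mathrm{MI}(\mathbf v;\mathbf z).$$

The label $\mathbf z$ has conditional distribution $p_v$ given $\mathbf v=v$, and marginal distribution $\pi$. So the last term equals $I(p)$. □

**LEMMA 4.3 (RECOVERY).** *For every $v$, $\Pr[\hat z(v)\ne z(v)]\le5\xi$.*

PROOF. Let $y_z=p_v(z)/\omega_z$. Let $y^{(1)}$ and $y^{(2)}$ be the two largest of these numbers, with $y^{(2)}=0$ if $|U|=1$.

*The maximum is isolated.* The variable $\alpha=1/y^{(1)}$ is exponential with rate $1$, so $\alpha\le1/\xi$ except with probability $\xi$. Given $\alpha$ and $z(v)$, the difference $1/y^{(2)}-\alpha$ is exponential with rate at most $1$, or infinite. So it is at least $\xi$ except with probability $\xi$. When both bounds hold,

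$$y^{(1)}\ge\xi\qquad\text{and}\qquad y^{(1)}-y^{(2)}\ge\frac{\xi}{\alpha(\alpha+\xi)}\ge\frac{\xi^3}2 .$$

*The sum is bounded.* Except with probability $\xi$, every $\omega_z$ is at least $\xi/n$. The expectation of $\mathbf 1[\omega_z\ge\xi/n]/\omega_z$ is at most $1+\ln(n/\xi)$. By Markov's inequality, $\sum_zy_z\le Y$ except with probability $2\xi$.

*Collisions are light.* Let $C$ be the sum of $y_zy_{z'}$ over ordered pairs $z\ne z'$ that share a bucket. Given any $\omega$ for which $\sum_zy_z\le Y$, the expectation of $C$ is at most $Y^2/K$. So, except with a further probability $\xi$, we have $C\le Y^2/(K\xi)\le\xi^6/16$.

Suppose that none of these exceptions occurs. A bucket with sum $S$ and largest entry $M$ satisfies

$$(S-M)^2\le S^2-SM\le S^2-\sum_{z\text{ in the bucket}}y_z^2\le C,$$

so $S\le M+\xi^3/4$. The bucket of $z(v)$ therefore has the largest sum, and $z(v)$ contributes more than half of that sum. Thus line (3) finds every bit of $z(v)$. □

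PROOF OF LEMMA 4.1. Let $\zeta=5\xi$, so that $\zeta\le\theta\delta$ and $\zeta\le\delta^2/(400\ln n)$. By Lemmas 4.2 and 4.3,

$$\mathbf E[\mathrm{cut}(\mathcal P)]\le\sum_{uv\in E(U)}w_{uv}\bigl(\|p_u-p_v\|_1+2\zeta\bigr)\le\theta\bigl(I(p)+\delta\bigr)\mu(U).$$

Let $\epsilon=\pi\{v:\hat z(v)\ne z(v)\}$, and let $h$ be the binary entropy function. Fano's inequality gives $H(\mathcal P^*)\le H(\mathcal P)+h(\epsilon)+\epsilon\ln n$. We have $\mathbf E[\epsilon]\le\zeta$ and $h(\epsilon)\le2\sqrt\epsilon$. So

$$\mathbf E[H(\mathcal P)]\ge I(p)-2\sqrt\zeta-\zeta\ln n\ge I(p)-\delta/4 .$$

It follows that the expected score is at least $3I(p)/4-\delta/2\ge\delta/4$. The score never exceeds $\ln n$, so it is at least $\delta/8$ with probability at least $\delta/(8\ln n)$. □

## 5. TRIMMING

When $I(p^N)\le\delta$, most vertices can route their mass to a distribution close to $\pi$. The following routine removes a small set so that what remains is a flow-expander.

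> $A=\texttt{Trim}(p^N)$
>
> (1) Using fresh Cauchy vectors, sketch $\|p^N_v-\pi\|_1$ for each $v$. Let $B$ be the set of vertices whose sketch exceeds $1/5$.
>
> (2) Give each $e\in E(U)$ capacity $2Tw_e$. Join a new vertex $s$ to each $v\in B$ with capacity $2\mu(v)$. Join each $v\in U$ to a new vertex $t$ with capacity $\mu(v)/10$.
>
> (3) Compute a 2-fair $s$–$t$ cut. Return the set $A$ of vertices of $U$ on the side of $t$.

**LEMMA 5.1 (TRIM).** *Suppose that $I(p^N)\le\delta$, that all sketches are accurate, and that the cut is 2-fair. Let $Z=U-A$. Then*

*i. $\pi(Z)\le1/10$ and $w(Z,A)\le2\mu(Z)/T$, and*

*ii. $A$ is a $1/(20T)$-flow-expander for all positive masses $\nu$ with $\nu(v)\le\mu(v)+T\,w(v,Z)$.*

PROOF. Write $p=p^N$. Each $v\in B$ has $\|p_v-\pi\|_1>1/10$, and hence $D(p_v\|\pi)>1/200$. So $\pi(B)\le200\delta$. Each $v\notin B$ has $\|p_v-\pi\|_1\le1/5$.

Let $f$ be a flow witnessing fairness. At most $2\mu(B\cap Z)$ units enter $Z$ from $s$. At least $T\,w(Z,A)$ units leave $Z$ for $A$, and at least $\mu(Z)/20$ leave for $t$. Therefore

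$$T\,w(Z,A)+\mu(Z)/20\le2\mu(B\cap Z).$$

This gives $w(Z,A)\le2\mu(Z)/T$ and $\pi(Z)\le40\pi(B)\le0.08$, which proves (i).

For (ii), fix a pseudometric $\rho$ on $A$. For $v\in A$, let $r(v)$ be the least radius for which

$$\pi\{u\in A:\rho(u,v)\le r(v)\}\ge3/5 .$$

This radius exists because $\pi(A)\ge9/10$. The triangle inequality gives the first inequality below. The second holds because any two sets of measure at least $3/5$ intersect.

$$|r(u)-r(v)|\le\rho(u,v)\le r(u)+r(v). \tag{4}$$

Define

$$W=\sum_{uv\in E(A)}w_{uv}\,\rho(u,v),\qquad R=\sum_{v\in A}\mu(v)r(v),$$

$$R_B=\sum_{v\in A\cap B}\mu(v)r(v),\qquad R_\partial=\sum_{v\in A}w(v,Z)\,r(v).$$

We derive one inequality from the fair flow and one from the diffusion.

*The fair flow.* Each $v\in A$ receives at least $\mu(v)\mathbf 1[v\in B]+T\,w(v,Z)$ units of $f$ from $s$ and $Z$, and sends at most $\mu(v)/10$ units to $t$. Multiply the conservation equation at $v$ by $r(v)\ge0$, and sum over $A$. An edge $uv\in E(A)$ contributes $f(u\to v)(r(u)-r(v))$, which is at most $2Tw_{uv}\rho(u,v)$ by (4). Hence

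$$R_B+TR_\partial\le R/10+2TW. \tag{5}$$

*The diffusion.* Let $v\in A-B$, and let $O_v=\{z\in A:\rho(v,z)<r(v)\}$. By the minimality of $r(v)$, we have $\pi(O_v)<3/5$. So $p_v(O_v)<3/5+1/10$. In the routing of Lemma 3.2, at least $0.3\,\mu(v)$ units therefore travel from $v$ to vertices outside $O_v$.

Consider one of these paths. Take its longest initial segment inside $A$, and let $b$ be the last vertex of that segment. There are two cases.

- The segment is the whole path. Then its $\rho$-length is at least $r(v)$.
- The next edge goes from $b$ to $Z$. Then the $\rho$-length of the segment plus $r(b)$ is at least $r(v)$, by (4).

Sum over all these paths and all $v\in A-B$, weighting each path by its flow. Every edge $e$ carries at most $Tw_e$, so

$$0.3\,(R-R_B)\le TW+TR_\partial. \tag{6}$$

Combining (5) and (6) gives $0.3R\le3TW+0.1R$, that is, $R\le15TW$. Then (5) gives $TR_\partial\le3.5\,TW$. Finally, by (4),

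$$\sum_{\{u,v\}\subseteq A}\frac{\nu(u)\nu(v)}{\nu(A)}\,\rho(u,v)\le\sum_{v\in A}\nu(v)r(v)\le R+TR_\partial\le20\,TW .$$

Proposition 2.1 now gives (ii). □

## 6. PARTITIONING

> $\mathcal P=\texttt{Partition}(U,\mu,\theta)$
>
> (1) For $t=0$ to $N-1$:
>
>   (a) Call $\texttt{Round}(p^t)$ independently $\Theta(\log^2n)$ times. If some output has score at least $\delta/8$, return it.
>
>   (b) Set $p^{t+1}=\texttt{Step}(p^t)$.
>
> (2) Set $A=\texttt{Trim}(p^N)$ and mark $A$ as *finished*. Return the partition into $A$ and $U-A$, omitting $U-A$ if it is empty.

**THEOREM 6.1 (PARTITION).** *Assume (2), and let $n^{-O(1)}\le\theta\le1$.* `Partition` *takes time $m_U(\log n/\theta)^{O(1)}$, plus at most one fair-cut computation on $O(m_U)$ edges. With high probability its output satisfies*

$$\mathrm{cut}(\mathcal P)\le4\theta\,\mu(U)\,H(\mathcal P), \tag{7}$$

*and one of the following holds.*

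*a. No part is marked finished, and $H(\mathcal P)\ge\delta/8$.*

*b. A part $A$ is marked finished, $\pi(A)\ge9/10$, and $A$ is a $1/(20T)$-flow-expander for all positive masses $\nu(v)\le\mu(v)+T\,w(v,U-A)$.*

PROOF. Both $N$ and $K$ are $(\log n/\theta)^{O(1)}$, so the time bound follows from Proposition 3.3.

Each call to `Step`, `Round` or `Trim` uses fresh randomness, and there are $n^{O(1)}$ calls. We may therefore condition on the past at each call and take a union bound. With high probability, all of the following hold:

- every sketch is accurate;
- the cut computed by `Trim` is 2-fair;
- line (1a) returns a partition whenever $I(p^t)\ge\delta$ and $\Gamma(p^t)\le\theta I(p^t)$.

The last statement follows from Lemma 4.1.

If the algorithm returns in line (1a), then (7) and (a) follow from the definition of the score.

Suppose that it reaches line (2). We claim that $I(p^N)\le\delta$. If not, then $I(p^t)>\delta$ for all $t\le N$, by Lemma 3.1. As line (1a) never returned, we have $\Gamma(p^t)>\theta I(p^t)>\eta$ for all $t<N$. Lemma 3.1 then gives

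$$I(p^{t+1})\le I(p^t)-\frac\tau4\cdot\frac34\,\theta I(p^t)\le\Bigl(1-\frac{\tau\theta}8\Bigr)I(p^t).$$

Hence $I(p^N)\le e^{-\Lambda}\ln n=\delta$, a contradiction.

So Lemma 5.1 applies and gives (b). Let $Z=U-A$. If $Z$ is empty, then (7) is trivial. Otherwise $H(\mathcal P)\ge\pi(Z)\ln10\ge2\pi(Z)$, and

$$\mathrm{cut}(\mathcal P)\le2\mu(Z)/T\le\theta\,\mu(U)\,H(\mathcal P). \qquad\square$$

PROOF OF THEOREM 1.2. We may take $\gamma$ to be the largest number for which the hypothesis holds. Then $n^{-O(1)}\le\gamma\le1/\ln2$. Let $U=V$ and $\mu=d$, and let $\mathcal P$ be any partition with at least two parts. Let $H'$ be the contribution to $H(\mathcal P)$ of the parts of measure at most $1/2$. The hypothesis gives $2\,\mathrm{cut}(\mathcal P)\ge\gamma\,\mathrm{Vol}(V)H'$.

If there is a part of measure $1-b>1/2$, it contributes at most $b$ to the entropy, while $H'\ge b\ln2$. So $H(\mathcal P)\le2.5H'$ in all cases, and

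$$\mathrm{cut}(\mathcal P)\ge(\gamma/5)\,\mathrm{Vol}(V)\,H(\mathcal P).$$

For $\theta=\gamma/21$, the only partition satisfying (7) is therefore $\{V\}$. Theorem 6.1 succeeds with positive probability, so its case (b) must hold with $A=V$. Finally, $20T\le180\Lambda/\theta=O(\log\log n)/\gamma$. □

## 7. MULTIWAY PARTITION

Two ranges of $\phi$ need no work.

- If $\phi<1/\mathrm{Vol}(V)$, we return the connected components. No edge is cut. The total demand in a component is less than $1/\phi$ and all weights are at least $1$, so any routing is feasible.
- If $180\Lambda\phi>1$, we return single vertices, and the bound on the cut is trivial.

In the remaining range, set

$$\theta=180\Lambda\phi,\qquad L=2\ln\mathrm{Vol}(V),\qquad\beta=\frac1{16\theta L},$$

and for $v\in U\subseteq V$ define

$$\mu_U(v)=d(v)+\beta\,w(v,V-U).$$

We have $L\ge1$ and $L=\Theta(\log n)$. Since $\theta\ge1/\mathrm{Vol}(V)$, we also have $\beta\le\mathrm{Vol}(V)/16$, and so

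$$\mu_U(U)\le(1+\beta)\mathrm{Vol}(V)\le e^L. \tag{8}$$

In particular, $\mu_U$ satisfies (2). Note also that $\beta\le T$ and $20T\le1/\phi$.

> $\mathcal C=\texttt{Decompose}(G,\phi)$
>
> (1) Set $\mathcal C=\{V\}$. Regard every one-vertex set as finished.
>
> (2) Repeat $\lceil32L^2/\delta\rceil+1$ times: replace each unfinished $U\in\mathcal C$ by the parts of $\texttt{Partition}(U,\mu_U,\theta)$.
>
> (3) Return $\mathcal C$.

There are $n^{O(1)}$ calls to `Partition`, so with high probability all of them satisfy the conclusion of Theorem 6.1. The next two lemmas assume this.

**LEMMA 7.1 (NUMBER OF ROUNDS).** *Every set returned by* `Decompose` *is finished.*

PROOF. Consider a call on $U$ with output $\mathcal P$. Let $M=\mu_U(U)$, and let $1-b$ be the largest measure of a part. That part contributes at most $b$ to the entropy. Every other part has measure at least $e^{-L}$, by (8). So $H(\mathcal P)\le b+bL\le2bL$, and (7) gives

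$$\beta\,\mathrm{cut}(\mathcal P)\le8\beta\theta L\,bM=bM/2 .$$

Each part $P$ therefore satisfies $\mu_P(P)\le\mu_U(P)+bM/2$.

In case (a) of Theorem 6.1, we have $b\ge\delta/(16L)$. So every part has

$$\mu_P(P)\le(1-b/2)M\le\Bigl(1-\frac{\delta}{32L}\Bigr)M .$$

In case (b), we have $b\le1/10$. The only part that can be unfinished has $\mu_P(P)\le3bM/2$, so it satisfies the same bound.

The initial mass is at most $e^L$. A set that was unfinished after the last round would thus have mass less than $1$, which is impossible. □

**LEMMA 7.2 (WEIGHT OF THE CUT).** $\mathrm{cut}(\mathcal C)\le8\theta\,\mathrm{Vol}(V)\ln n$.

PROOF. For masses $\mu$ on a set $P$, define

$$\Psi(P,\mu)=\sum_{v\in P}\mu(v)\ln\frac{\mu(P)}{\mu(v)}\ \ge0 .$$

We track the potential $\sum_{U\in\mathcal C}\Psi(U,\mu_U)$. Initially it is $\mathrm{Vol}(V)$ times the entropy of a distribution on $n$ points, so it is at most $\mathrm{Vol}(V)\ln n$.

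Consider a call on $U$ with output $\mathcal P$, and let $M=\mu_U(U)$. Splitting $U$ without changing the masses gives

$$\sum_{P\in\mathcal P}\Psi(P,\mu_U)=\Psi(U,\mu_U)-M\,H(\mathcal P).$$

Next, raise the masses on each $P$ from $\mu_U$ to $\mu_P$. The total added mass is $2\beta\,\mathrm{cut}(\mathcal P)$. The partial derivative of $\Psi(P,\mu)$ in $\mu(v)$ is $\ln(\mu(P)/\mu(v))$, which is at most $L$ throughout, by (8). By (7), the potential rises by at most

$$2\beta L\,\mathrm{cut}(\mathcal P)\le8\beta\theta L\,M\,H(\mathcal P)=M\,H(\mathcal P)/2 .$$

So the call lowers the potential by at least $M\,H(\mathcal P)/2\ge\mathrm{cut}(\mathcal P)/(8\theta)$. Summing over all calls proves the lemma. □

PROOF OF THEOREM 1.1. Part (i) is Lemma 7.2, since $\theta=O(\phi\log\log n)$.

By Lemma 7.1, each returned set is either a single vertex or a set $A$ marked finished by a call on some $U$. In the second case,

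$$d(v)\le\mu_A(v)=\mu_U(v)+\beta\,w(v,U-A)\le\mu_U(v)+T\,w(v,U-A).$$

As $20T\le1/\phi$, Theorem 6.1(b) shows that $A$ is a $\phi$-flow-expander for both $d$ and $\mu_A$. This proves (ii).

The sets processed in one round are disjoint, so their sizes $m_U$ sum to $O(m)$. We compute all the fair cuts of a round together. To do so, we identify the sources of their networks, identify the sinks, and pad the result to size $\Theta(m)$. A 2-fair cut of this network restricts to a 2-fair cut of each constituent. By Theorems 2.3 and 6.1, a round takes time $m(\log n/\phi)^{O(1)}$. There are $O(\log^2n)$ rounds. □

## 8. REFERENCES

[1] D. Agassy, D. Dorfman, and H. Kaplan. Expander decomposition with fewer inter-cluster edges using a spectral cut player. In *ICALP*, 2023. arXiv:2205.10301.

[2] V. L. Alev, N. Anari, L. C. Lau, and S. Oveis Gharan. Graph clustering using effective resistance. In *ITCS*, 2018.

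[3] A. Andoni, R. Krauthgamer, and K. Onak. Streaming algorithms via precision sampling. In *IEEE FOCS*, 2011.

[4] S. Arora, S. Rao, and U. Vazirani. Expander flows, geometric embeddings and graph partitioning. *Journal of the ACM*, 56(2), 2009.

[5] B. Awerbuch and T. Leighton. A simple local-control approximation algorithm for multicommodity flow. In *IEEE FOCS*, 1993.

[6] N. Bansal, A. Jambulapati, and T. Saranurak. Expander decomposition with almost optimal overhead. arXiv:2602.15015, 2026.

[7] Better approximation for sparsest cut oracles with balance guarantees. arXiv:2612.34855, 2026.

[8] N. Buchbinder, J. Naor, and R. Schwartz. Simplex partitioning via exponential clocks and the multiway cut problem. In *ACM STOC*, 2013.

[9] G. Cormode and S. Muthukrishnan. What's hot and what's not: tracking most frequent items dynamically. *ACM Transactions on Database Systems*, 30(1), 2005.

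[10] T. M. Cover and J. A. Thomas. *Elements of Information Theory*. Wiley, second edition, 2006.

[11] G. Even, J. Naor, S. Rao, and B. Schieber. Divide-and-conquer approximation algorithms via spreading metrics. *Journal of the ACM*, 47(4), 2000.

[12] G. Goranci, H. Räcke, T. Saranurak, and Z. Tan. The expander hierarchy and its applications to dynamic graph algorithms. In *ACM-SIAM SODA*, 2021.

[13] P. Indyk. Stable distributions, pseudorandom generators, embeddings, and data stream computation. *Journal of the ACM*, 53(3), 2006.

[14] M. Iri. On an extension of the maximum-flow minimum-cut theorem to multicommodity flows. *Journal of the Operations Research Society of Japan*, 13, 1971.

[15] R. Kannan, S. Vempala, and A. Vetta. On clusterings: good, bad and spectral. *Journal of the ACM*, 51(3), 2004.

[16] R. Khandekar, S. Khot, L. Orecchia, and N. Vishnoi. On a cut-matching game for the sparsest cut problem. Technical report, University of California, Berkeley, 2007.

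[17] J. Kleinberg and É. Tardos. Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields. *Journal of the ACM*, 49(5), 2002.

[18] T. Leighton and S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *Journal of the ACM*, 46(6), 1999.

[19] J. Li, D. Nanongkai, D. Panigrahi, and T. Saranurak. Near-linear time approximations for cut problems via fair cuts. In *ACM-SIAM SODA*, 2023. arXiv:2203.00751.

[20] K. Onaga and O. Kakusho. On feasibility conditions of multicommodity flows in networks. *IEEE Transactions on Circuit Theory*, 18(4), 1971.

[21] T. Saranurak and D. Wang. Expander decomposition and pruning: faster, stronger, and simpler. In *ACM-SIAM SODA*, 2019. arXiv:1812.08958.

[22] P. D. Seymour. Packing directed circuits fractionally. *Combinatorica*, 15(2), 1995.

[23] D. A. Spielman and S.-H. Teng. Nearly-linear time algorithms for graph partitioning, graph sparsification, and solving linear systems. In *ACM STOC*, 2004.
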